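# How many samples does it take to unmix $n$ cell types?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expression levels measured in a tissue are averages over the cell types it contains, and sample deconvolution tries to undo this average. Counting unknowns suggests that $n$ cell types can be separated with little more than $n$ samples. We determine the number actually needed in the Gaussian model of Riedel and Berg. If the parameters of the prior are estimated from the data, no number is enough. We find all models with the same distribution of measurements, and generically almost every mixture of the true cell types is a pure type in one of them. If the parameters are known and separate the types evenly, the largest fraction $q$ of the expression variance that can be reconstructed from $M$ samples of $N$ genes obeys $q/(1-q)\asymp\min(M,N)/n^2$. This limit applies to every algorithm, even on noise-free data, and a single singular value decomposition attains it.

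## I. Introduction

Two biopsies of the same organ rarely contain its cell types in the same proportions. Genes that are active in the same type therefore rise and fall together across samples, and one may hope to infer the expression profiles of the types from these fluctuations. The level of gene $i=1,\dots,N$ in sample $\mu=1,\dots,M$ is modelled as

$$X_i^\mu=\sum_{a=1}^n p_a^\mu x_i^a+\xi_i^\mu,\qquad \sum_a p_a^\mu=1, \tag{1}$$

with unknown proportions $p$, unknown profiles $x$ and noise $\xi$. Riedel and Berg [1] gave $p$ and $x$ Gaussian priors with a mean and a variance for each cell type. They obtained the necessary condition $M>n$ by counting unknowns and computed the accuracy for $n=2$ in the annealed approximation. They also proposed a sampler that learns the means and variances along with $p$ and $x$.

We ask how many samples this model really requires. There are two cases. When the means and variances must be learned, we show that the cell types are not identifiable, and we describe the ambiguity completely. When they are known, we find the learning curve up to constant factors. Its scale is $n^2$ samples, whereas $n$ noise-free samples would suffice if the proportions were known.

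The optimal error in estimating the product $px$ at fixed rank is well understood [2], but this does not settle how the product splits into factors. Identifiability of the factors is known under marker genes, uniformly distributed proportions or sufficient sparsity [3]. Non-zero prior means can break symmetries of Gaussian matrix factorization [4], and the effect of non-identifiability on Bayesian topic models is studied in [5].

The closest quantitative work concerns principal components. There, random rotations give lower bounds on the error of eigenprojections [6], perturbation theory gives upper bounds for well-separated eigenvalues [7], and the spreading of unresolved eigenvectors is described in [8]. These results suggest the scale $n^2$. Our problem has two unknown factors and requires the profiles themselves, including their signs. The matching bounds below also cover the range $n\ll M\ll n^2$, where typical principal components cannot be resolved.

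A second count already shows that something is missing from $M>n$. The priors have $4n-1$ parameters. We will see that the measurements depend on them only through $n-1$ eigenvalues and the $2n$ coordinates of two mean vectors. This leaves $n$ parameters undetermined.

## II. Gaussian model and equivalent sets of cell types

The vectors $x_i$ are drawn from $\mathcal N(\bar x,V)$ with $V=\operatorname{diag}(v_a)$. The vectors $p^\mu$ are drawn from $\mathcal N(\bar p,\operatorname{diag}(s_a))$ conditioned on $\sum_ap_a=1$, where we may take $\sum_a\bar p_a=1$. All $v_a$ and $s_a$ are positive, the noise entries are $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and all draws are independent. As in the analytical part of [1], positivity of $p$ and $x$ is not imposed.

We standardize the profiles by setting

$$g_i=V^{-1/2}(x_i-\bar x),\quad b=V^{-1/2}\bar x,\quad y^\mu=V^{1/2}p^\mu,\quad \bar y=V^{1/2}\bar p .$$

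Then $g$ is a standard Gaussian $n\times N$ matrix and

$$X_i^\mu=y^\mu\cdot(b+g_i)+\xi_i^\mu. \tag{2}$$

The constraint on the proportions becomes $\nu\cdot y=\sqrt h$, where $1/h=\sum_a1/v_a$ and $\nu$ is the unit vector with entries $\sqrt{h/v_a}$. Put $t_a=s_av_a$, ordered increasingly, and $T=\operatorname{diag}(t_a)$. Gaussian conditioning gives the covariance of $y^\mu$ as

$$K=T-zz^\top,\qquad z=T\nu/\sqrt{\nu^\top T\nu}. \tag{3}$$

It has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and orthonormal eigenvectors $u_0=\nu,u_1,\dots,u_{n-1}$. Interlacing for rank-one modifications [9] gives

$$t_j\le\lambda_j\le t_{j+1}\qquad(1\le j\le n-1). \tag{4}$$

Call two models with $n$ types *equivalent* if they give $X$ the same distribution for all $M$ and $N$. The vector $z$ turns out to be exactly what the measurements miss.

**Result 1.** *Take any $z'\in\mathbb R^n$ with $z'\cdot\nu>0$. Suppose $e_1,\dots,e_n$ is an orthonormal eigenbasis of $K+z'z'^\top$, with eigenvalues $t'_a$ and with all $e_a\cdot\nu>0$. Then*

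$$v_a'=\frac{h}{(e_a\cdot\nu)^2},\quad s'_a=\frac{t'_a}{v'_a},\quad \bar x'_a=\sqrt{v'_a}\,e_a\cdot b,\quad \bar p'_a=\frac{e_a\cdot\bar y}{\sqrt{v'_a}},\quad\sigma'=\sigma \tag{5}$$

*is an equivalent model, whose profiles are $x_i'^a=\sqrt{v'_a}\,e_a\cdot(b+g_i)$. Every equivalent model has the form (5).*

*Proof.* Let $O$ have rows $e_a$. From (5) we get $h'=h$, $\nu'=O\nu$, $b'=Ob$, $\bar y'=O\bar y$ and $T'=O(K+z'z'^\top)O^\top$, which is positive definite. Since $K\nu=0$, we have $T'\nu'=(z'\cdot\nu)Oz'$, so (3) gives $K'=OKO^\top$. Thus $(Oy^\mu,Og_i)$ is a realization of the primed model, and by (2) it produces the same measurements.

Conversely, take two equivalent models. As $N\to\infty$, the empirical means and covariances across genes converge to $y^\mu\cdot b$ and $y^\mu\cdot y^{\mu'}+\sigma^2\delta_{\mu\mu'}$. For $M>n$ the smallest eigenvalue of the latter matrix is $\sigma^2$. Hence $\sigma'=\sigma$, and we can couple the models so that the infinite arrays $(y^\mu\cdot b,\ y^\mu\cdot y^{\mu'})$ coincide.

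The $y^\mu$ span $\mathbb R^n$ almost surely, so some orthogonal $O$ satisfies $y'^\mu=Oy^\mu$ for all $\mu$ and $b'=Ob$. Comparing affine hulls gives $h'=h$ and $\nu'=O\nu$. The law of large numbers gives $\bar y'=O\bar y$ and $K'=OKO^\top$. Equation (3) for the primed model now reads $O^\top T'O=K+z'z'^\top$ with $z'\cdot\nu>0$, and the rows of $O$ form the required basis. ∎

To see how large this ambiguity is, suppose the $\lambda_j$ are distinct and $z'$ has a non-zero component along every $u_j$. No eigenvector $e$ of $K+z'z'^\top$ is then orthogonal to $z'$, since it would be an eigenvector of $K$. The eigenvalues $t'$ are therefore simple, and

$$t'(e\cdot\nu)=(z'\cdot\nu)(z'\cdot e)\neq0 .$$

So each such $z'$ gives exactly one set of cell types. The numbers $e_a\cdot z'$ are positive and have pairwise products $-e_a^\top Ke_{a'}$, so for $n\ge3$ the basis determines $z'$. Equivalent sets of cell types thus form an $n$-parameter family.

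Now take any proportions $p$ such that $y=V^{1/2}p$ has a non-zero component along every $u_j$. Choose $t'>\lambda_{n-1}$ and set

$$e=y/|y|,\qquad z'=\frac{(t'-K)e}{\sqrt{t'-e^\top Ke}} .$$

Then $(K+z'z'^\top)e=t'e$. The corresponding variance in (5) is $|y|^2$, and the corresponding profile is $\sum_ap_ax_i^a$. Hence *almost every mixture of the true cell types is a pure cell type of an equivalent model.* A method that is consistent for one of these models fails for the others. Within the Gaussian model, a posterior over the means and variances chooses between them by its prior alone.

## III. Hidden rotations and the limits of reconstruction accuracy

From now on all parameters are known to the observer. We measure the best possible accuracy by

$$q=1-\min_{\hat x}\frac1{nN}\,\mathbb E\sum_{a,i}\frac{(\hat x^a_i(X)-x_i^a)^2}{v_a}=\frac{\mathbb E\,\|\mathbb E[g\mid X]\|^2}{nN}.$$

Here $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ will denote the operator norm. The quantity $1-q$ is the quenched counterpart of the normalized error in [1]. We write $m=\min(M,N)$ and assume $m\ge n$.

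Call a model *regular* with constant $\kappa$ if $\sigma^2\le\kappa n\lambda_1$ and the ratios

$$\frac{n(\lambda_{j+1}-\lambda_j)}{\lambda_1}\ \ (1\le j\le n-2),\qquad \frac{(u_j\cdot\bar y)^2}{\lambda_1}\ \ (1\le j\le n-1),\qquad \frac{h}{n\lambda_1} \tag{6}$$

all lie in $[1/\kappa,\kappa]$. The noise may vanish, or it may be as large as the variance caused by mixing. The first ratio says that the principal variances are evenly spaced. The second ensures that the means break the reflections $u_j\mapsto-u_j$. The third holds at the natural scales $v_a\asymp1$ and $\sqrt{s_a}\asymp1/n$.

An example is $v_a=1$, $s_a=(1+a/n)/n^2$, $\bar p=n^{-1}(\mathbf 1+\sum_{j\ge1}u_j)$, with $\sigma^2\le1/n$. Only the lower bound on the gaps needs checking. Subtracting the eigenvalue equations $\sum_az_a^2/(t_a-\lambda)=1$ at consecutive roots gives

$$\sum_a\frac{z_a^2}{(t_a-\lambda_j)(t_a-\lambda_{j+1})}=0 .$$

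The weights $z_a^2$ are comparable. The single negative term would therefore outweigh the others if the gap were much smaller than the spacing of the $t_a$.

**Result 2.** *For each $\kappa$ there are $c,C>0$ such that every regular model with $n\ge7$ and $m\ge Cn$ satisfies*

$$c\,\frac{m}{n^2}\le\frac{q}{1-q}\le C\,\frac{m}{n^2}. \tag{7}$$

Thus the accuracy grows as $m/n^2$ below the scale $n^2$, and the error falls as $n^2/m$ above it. We prove the upper bound here and the lower bound in Section IV. Constants $c,C$ may change from line to line. They are absolute, except that they may depend on $\kappa$ when regularity is assumed.

The upper bound rests on a statement valid for all parameters. For a group $B$ of $k$ cell types, put $\delta_B=\max_Bt_a/\min_Bt_a-1$. Call $B$ *unresolved* if

$$\delta_B\le c_0\sqrt{k/m},$$

where $c_0$ is a small absolute constant.

**Result 3.** *If the types can be partitioned into $J$ unresolved groups, then $q\le CJ/n$. In particular, for all parameters and every noise level,*

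$$q\le \frac Cn\Big(1+\sqrt m\,\log\frac{t_n}{t_1}\Big). \tag{8}$$

Consequently, no choice of parameters with bounded $t_n/t_1$ avoids the quadratic scale.

*Proof.* We give the observer both factors, up to a hidden rotation within each group. To begin with, fix any partition with all $\delta_B\le1$.

If $m=M$, let $Y$ have columns $y^\mu-\bar y$, let $Y'=g$, and mark the three vectors $\nu,\bar y,b$. Otherwise let $Y=T^{1/2}g$, let $Y'$ have columns $T^{-1/2}(y^\mu-\bar y)$, and mark $T^{1/2}\nu,\ T^{-1/2}\bar y,\ T^{1/2}b$. In both cases $Y$ is an $n\times m$ matrix, and the law of $Y'$ is invariant under rotations that fix the marked vectors.

For each group choose a subspace $W_B\subset\mathbb R^B$ orthogonal to the marked vectors, of even dimension $d\in\{k-3,k-4\}$. Take $d=0$ if $k\le4$. Let $R_B$ be an independent uniform element of $SO(W_B)$, acting as the identity on the rest of $\mathbb R^B$, and put $R=\bigoplus_BR_B$.

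We reveal $\tilde Y=R^\top Y$, $R^\top Y'$ and $\xi$. These determine $X$ by (2), so the accuracy can only increase. Write $\langle\cdot\rangle$ for the posterior average given this information.

The density of $Y$ is proportional to $\exp(-\frac12\operatorname{tr}T^{-1}YY^\top)$. The reference measure is Lebesgue measure on $(\nu^\perp)^M$ in the first case and on $\mathbb R^{n\times N}$ in the second, and both are preserved by $R$. The matrix $R^\top Y'$ is independent of $(R,Y)$. Under the posterior the $R_B$ are therefore independent, with Hamiltonians

$$\tfrac12\operatorname{tr}T_B^{-1}R_B\tilde Y_B\tilde Y_B^\top R_B^\top .$$

Fix a group, and put $t=\min_Bt_a$ and $\delta=\delta_B$. Let $\Pi$ project $\mathbb R^B$ onto the orthogonal complement of $W_B$, so that $\Pi$ has rank at most four. Define $K_0=I-(\Pi z_B)(\Pi z_B)^\top/t$ in the first case and $K_0=I$ in the second. This matrix commutes with $R_B$. Up to a constant, the Hamiltonian is thus

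$$\mathcal H(R_B)=\tfrac12\operatorname{tr}DR_BGR_B^\top,\qquad D=tT_B^{-1}-I,\qquad G=\tilde Y_B\tilde Y_B^\top/t-mK_0 . \tag{9}$$

We have $\|D\|_{\rm op}\le\delta$, and the columns of $Y_B/\sqrt t$ have covariance within $C\delta$ of $K_0$ in operator norm. The latter is immediate in the second case. In the first, (3) gives $|z_B|^2\le2t$, and $W_B\perp\nu$ gives

$$|(I-\Pi)z_B|\le\frac{|(T_B-t)\nu_B|}{\sqrt{\nu^\top T\nu}}\le\delta\sqrt t .$$

For $m\ge k$ independent centred Gaussian vectors in $\mathbb R^k$ with covariance of norm at most 2, the sum of their outer products is within $C\sqrt{mk}$ of its mean in operator norm, with probability at least $1-2e^{-k}$ [10]. With this probability,

$$\omega:=\|D\|_{\rm op}\|G\|_{\rm op}\le C\big(m\delta^2+\delta\sqrt{mk}\big). \tag{10}$$

For an unresolved group, a small enough $c_0$ makes the right side at most $k/32$. Call the group *good* if $\omega\le k/32$.

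We now use the Bakry–Émery theorem [11]. On a compact connected Riemannian manifold with $\mathrm{Ric}+\mathrm{Hess}\,\mathcal H\ge\rho>0$, every 1-Lipschitz function $f$ satisfies

$$\operatorname{Var}f\le1/\rho,\qquad \langle e^{s(f-\langle f\rangle)}\rangle\le e^{s^2/2\rho}$$

under the Boltzmann measure. In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$. Along a geodesic $R_Be^{s\Omega}$ with $\|\Omega\|=1$, the second derivative of (9) obeys

$$|\mathcal H''|=\tfrac12\big|\operatorname{tr}[R_B^\top DR_B,\Omega]\,[\Omega,G]\big|\le2\omega. \tag{11}$$

For a good group with $k\ge24$ we may therefore take $\rho=k/8$.

Since $d$ is even, reversing the sign of $R_B$ on $W_B$ is an isometry of $SO(W_B)$. Split $\mathcal H$ into its even and odd parts under this map. The odd part is

$$\mathcal H_{\rm odd}=\operatorname{tr}\big(G\Pi D(R_B-\Pi)\big).$$

It is $2\omega$-Lipschitz because $\Pi$ has rank at most four.

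For $0\le\theta\le1$, the Hamiltonian $\mathcal H_{\rm even}+\theta\mathcal H_{\rm odd}$ is a convex combination of $\mathcal H$ and its sign reversal, so it also satisfies (11). For any matrix $A$ with $\|A\|=1$, it follows that

$$\Big|\frac{d}{d\theta}\langle\operatorname{tr}AR_B\rangle_\theta\Big|=\big|\operatorname{Cov}_\theta(\operatorname{tr}AR_B,\mathcal H_{\rm odd})\big|\le\frac{16\omega}{k}\le\frac12 .$$

At $\theta=0$ the mean of $R_B$ is $\Pi$ by symmetry. Hence $\|\langle R_B\rangle\|\le5/2$ for a good group with $k\ge24$, however large the group is. In all other cases we use $\|\langle R_B\rangle\|^2\le k$.

To return to the profiles, write

$$g_B=L_BR_B\tilde g_B, \tag{12}$$

where $L_B=I$ in the first case and $L_B=(T_B/t)^{-1/2}$ in the second. The matrix $\tilde g_B$ has been revealed, and the diagonal entries of $L_B$ lie in $[2^{-1/2},1]$. Therefore

$$\|\langle g_B\rangle\|^2\le2\|\langle R_B\rangle\|^2\|g_B\|_{\rm op}^2 .$$

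Since $\mathbb E\|g_B\|^4_{\rm op}\le CN^2$ [10], the Cauchy–Schwarz inequality gives

$$\mathbb E\|\langle g_B\rangle\|^2\le CN(1+ke^{-k/2})\le CN .$$

Summing over the groups proves $q\le CJ/n$. Dividing the range of $\log t_a$ into intervals of length $c/\sqrt m$ produces unresolved groups and proves (8). ∎

We now specialize to regular models. Make types $1$ and $n$ singletons, and divide the others into consecutive groups with sizes between $k$ and $2k$. By (4) and (6), each group has $\delta_B\le Ck/n$. The groups are thus unresolved for $k=\lfloor cn^2/m\rfloor$, and Result 3 yields

$$q\le Cm/n^2. \tag{13}$$

If this $k$ is zero, (13) is trivial.

To bound the error from below, use instead $\lfloor(n-2)/5\rfloor$ groups of five consecutive types among $2,\dots,n-1$, and leave the rest as singletons. Each group of five has $d=2$, so its hidden rotation is a single angle. For $N$ larger than a constant, with probability at least $1/2$ both (10) holds and the least singular value of $g_B$ is at least $\sqrt N/2$ [10]. On this event $\omega\le C(1+m/n^2)$.

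By (11), the posterior density of the angle stays above a fixed fraction of its maximum on an interval of length $(1+\omega)^{-1/2}$. That maximum is therefore at most $C\sqrt{1+\omega}$, which implies

$$\big\langle\|R_B-\langle R_B\rangle\|^2\big\rangle\ge \frac{c}{1+\omega}.$$

By (12), each group contributes at least $cN/(1+m/n^2)$ to the mean squared error. Hence

$$1-q\ge\frac{c}{1+m/n^2}. \tag{14}$$

Together with (13) and $q\le1$, this proves the upper bound in (7).

The failure below $n^2$ samples persists if the estimated types may be relabelled. Let $w_1,\dots,w_n\in\mathbb R^N$ be any unit vectors computed from the data, and let $g^a$ be the rows of $g$. For a regular model with $n\le m\le n^2/2$, the best permutation $\pi$ still gives

$$\mathbb E\max_\pi\frac1{nN}\sum_a(g^a\cdot w_{\pi(a)})^2\le C\,\frac m{n^2}\log\frac{n^2}m. \tag{15}$$

To prove this, use the groups from (13). We may assume $k\ge24$, since otherwise the bound is trivial. The singletons, the groups that are not good, and the posterior means $\langle g^a\rangle$ contribute at most $CNn/k$ to the expected sum. In a good group, (12) and the exponential Bakry–Émery bound give, for each $w=w_j$,

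$$\Big\langle\max_{a\in B}\big((g^a-\langle g^a\rangle)\cdot w\big)^2\Big\rangle\le C\,\frac{\log k}{k}\,|\tilde g_Bw|^2 .$$

Now sum over $B$ and $j$, using $\sum_B|\tilde g_Bw|^2\le2\|g\|_{\rm op}^2$ and $\mathbb E\|g\|^2_{\rm op}\le CN$. This gives (15).

## IV. A spectral algorithm for sample deconvolution

Result 3 allows only a bounded number of directions to be learned in each unresolved group. This suggests an algorithm that estimates one direction per group, namely the one singled out by the mean profile.

Consider a regular model and rescale $X$ so that $\lambda_1=1$. Put $\ell_j=\sqrt{\lambda_j}$, $\beta_j=u_j\cdot\bar y$ and $f_j=g^\top u_j$. For $j\ge1$ the $\ell_j$ lie in $[1,C]$ with gaps of order $1/n$, and $\beta_j^2\asymp1$. Also $\beta_0^2=h\asymp n$. The $f_j$ are independent standard Gaussian vectors, and estimating them is the same as estimating $g$.

First centre each sample across genes, which removes $b$. We estimate the discarded component of each $f_j$ by zero, at the cost of a factor $1-1/N$ in accuracy. Then separate the mean over samples, $\bar X$, from the centred data, $Z$. In orthonormal bases of the centred spaces,

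$$\bar X=\sum_{j\ge0}\beta_jf_j+r,\qquad Z=\sum_{j\ge1}\ell_j\zeta_jf_j^\top+\xi .$$

The $\zeta_j$ and $f_j$ are independent standard Gaussian vectors of lengths $M-1$ and $N-1$. We rename these lengths $M$ and $N$, which affects only constants. The remainder $r$ is the sample average of the fluctuations and the noise, so $\mathbb E|r|^2\le CnN/M$.

Divide $1,\dots,n-1$ into $J$ consecutive groups $B$ with sizes between $k$ and $2k$, using singletons when $k=1$. Cut $[1/2,\infty)$ into corresponding windows at the midpoints between neighbouring groups of $\ell_j$. Let $P_B$ project onto the right singular vectors of $Z/\sqrt{MN}$ whose singular values lie in the window of $B$. With $P=\sum_BP_B$ and $A_B=\sum_{j\in B}\beta_j^2$, the estimates are

$$\hat f_j=\frac{\beta_j}{A_B}P_B\bar X\quad(j\in B),\qquad \hat f_0=\frac{(I-P)\bar X}{\beta_0}. \tag{16}$$

Their accuracy is controlled by how much of each $f_j$ leaks out of the window of its own group $B(j)$. Define

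$$\Lambda_j=\frac1N\,\mathbb E|(I-P_{B(j)})f_j|^2\le1,\qquad\Lambda=\frac1n\sum_{j\ge1}\Lambda_j .$$

With $f_B=\sum_{j\in B}\beta_jf_j$, expanding the square gives

$$\sum_{j\in B}|\hat f_j-f_j|^2=\sum_{j\in B}|f_j|^2-\frac{|f_B|^2}{A_B}+\frac{|P_B\bar X-f_B|^2}{A_B}. \tag{17}$$

The first two terms together have expectation $N(|B|-1)$. In the last term,

$$P_B\bar X-f_B=\sum_{j\ge1}\beta_j(P_B-1_{j\in B})f_j+P_B(\beta_0f_0+r).$$

Reversing the signs of both $\zeta_j$ and $f_j$ preserves $Z$, so the cross terms in the sum over $j$ have mean zero. Moreover, $f_0$ is independent of $Z$, and

$$\mathbb E\operatorname{rank}P\le4\,\mathbb E\|Z\|^2/(MN)\le Cn .$$

These observations give

$$\sum_B\mathbb E|P_B\bar X-f_B|^2\le CnN(\Lambda+n/m),\qquad \mathbb E|\hat f_0-f_0|^2\le CN(\Lambda+n/m).$$

Since $A_B\asymp k\asymp n/J$, summing (17) shows that the accuracy on the centred coordinates is at least

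$$\frac{J+1}{n}\big(1-C(\Lambda+n/m)\big). \tag{18}$$

It remains to bound $\Lambda$. The operator norm of the sampling error is of order $\sqrt{n/m}$, which is too large for this purpose. We instead remove one component at a time and build an approximate eigenvector from the resolvent, as in the theory of low-rank perturbations [12].

Put $\eta=k/n$ and $\gamma=n^2/(mk)$, and assume $\gamma\le1$. Note that $1/(m\eta^2)\le\gamma$. Fix $j\ge1$ and write

$$\mathcal Z=\frac1{\sqrt{MN}}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}=\mathcal Z_j+\ell_j(w_+w_+^\top-w_-w_-^\top),\qquad w_\pm=\frac1{\sqrt2}\begin{pmatrix}\zeta_j/\sqrt M\\ \pm f_j/\sqrt N\end{pmatrix}.$$

The matrix $\mathcal Z_j$ is independent of $w_\pm$. Set

$$\tau_j=\ell_j+i\eta,\qquad F=\mathcal Z_j(\tau_j-\mathcal Z_j)^{-1},\qquad \psi=w_++Fw_+ .$$

Since $(\tau_j-\mathcal Z_j)\psi=\tau_jw_+$, we obtain

$$(\mathcal Z-\ell_j)\psi=i\eta Fw_++\ell_j(w_+^\top\psi-1)w_+-\ell_j(w_-^\top\psi)w_-. \tag{19}$$

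Let $\Delta_j$ be the distance from $\ell_j$ to the complement of its window. Eigenvectors of $\mathcal Z$ with eigenvalues in this window have their lower block in the range of $P_{B(j)}$. The spectral theorem therefore gives

$$\frac{|(I-P_{B(j)})f_j|}{\sqrt{2N}}\le|Fw_+|+\frac{|(\mathcal Z-\ell_j)\psi|}{\Delta_j}. \tag{20}$$

Condition on $\mathcal Z_j$. Then $\mathbb E|Fw_+|^2\le\|F\|^2/m$. The two diagonal blocks of $F$ have equal traces, so the means of $w_+^\top\psi-1$ and $w_-^\top\psi$ are at most $|\operatorname{tr}F|/m$ in modulus. Both are Gaussian quadratic forms up to an additive constant, so their fluctuations have $L^4$ norm at most $C(m^{-1/2}+\|F\|/m)$. Using $\mathbb E|w_\pm|^4\le C$ in (19) and (20), and also the trivial conditional bound 1, we find

$$\Lambda_j\le C\Big(1+\frac{\eta^2}{\Delta_j^2}\Big)\,\mathbb E\min\Big(1,\ \gamma+\frac{\|F\|^2}m+\frac{|\operatorname{tr}F|^2}{m^2\eta^2}\Big). \tag{21}$$

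Both quantities involving $F$ come from one analytic function. For $\tau$ in the upper half-plane, define

$$\varphi(\tau)=\frac{i}{m\eta}\operatorname{tr}\mathcal Z^2(\tau-\mathcal Z)^{-1},$$

and define $\varphi_j$ in the same way from $\mathcal Z_j$. Both functions have non-negative real part. As $\mathcal Z_j$ is traceless,

$$\operatorname{Re}\varphi_j(\tau_j)=\frac{\|F\|^2}{m},\qquad \varphi_j(\tau_j)=\frac{i\tau_j\operatorname{tr}F}{m\eta}.$$

The difference $\varphi-\varphi_j$ equals $i\tau^2/(m\eta)$ times the trace of the difference of the two resolvents. At $\tau_j$, that difference has rank at most two and operator norm at most $2/\eta$. Hence $|\varphi(\tau_j)-\varphi_j(\tau_j)|\le C\gamma$.

We average over $j$ by adapting the classical harmonic-function proof of Kolmogorov's weak-type inequality. The function

$$U=\operatorname{Re}\frac{\varphi}{1+\varphi}=\frac{\operatorname{Re}\varphi+|\varphi|^2}{|1+\varphi|^2}$$

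is bounded and harmonic, and

$$\tfrac13\min(1,\operatorname{Re}\varphi+|\varphi|^2)\le U\le|\varphi| .$$

Equation (21) thus becomes

$$\Lambda_j\le C(1+\eta^2/\Delta_j^2)\big(\gamma+\mathbb E\,U(\tau_j)\big). \tag{22}$$

By Harnack's inequality, $U(\tau_j)$ is at most a constant times the average of $U(s+i\eta)$ over $|s-\ell_j|\le\eta/2$. These intervals lie in a bounded set, and each point belongs to at most $Cn\eta$ of them. The Poisson formula then gives

$$\frac1n\sum_jU(\tau_j)\le C\int_{\mathbb R}\frac{U(s+i\eta)}{\pi(1+s^2)}\,ds=C\,U(i+i\eta)\le C\,\frac{\|\mathcal Z\|^2}{m\eta}. \tag{23}$$

Since $\mathbb E\|\mathcal Z\|^2=2(\sum_j\lambda_j+\sigma^2)\le Cn$, the right side has expectation at most $C\gamma$.

For $k=1$, every $\Delta_j$ is at least $c\eta$, so (22) and (23) give $\Lambda\le Cn^2/m$. For general $k$, at most a fraction $C\gamma^{1/3}$ of the indices have $\Delta_j<\gamma^{1/3}\eta$. Using $\Lambda_j\le1$ for these and (22) for the others gives $\Lambda\le C\gamma^{1/3}$.

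Finally, choose $k=\lceil n^2/(\gamma_0m)\rceil$ with a small constant $\gamma_0$. The condition $m\ge Cn$, with $C$ large enough, ensures that $k\le n-1$ and that the bracket in (18) is at least $1/2$. Hence

$$q\ge c\min(1,m/n^2).$$

When $m\ge n^2/\gamma_0$, we have $k=1$ and $J+1=n$, so (18) also gives

$$1-q\le Cn^2/m .$$

These two inequalities prove the lower bound in (7) and complete the proof of Result 2. ∎

## V. Outlook

Gaussian fluctuations identify cell types only with the help of outside knowledge of the prior. Without it, the constraint that proportions sum to one hides a vector of $n$ parameters, and almost any mixture can pass for a pure type. With it, a regular model yields one profile's worth of variance for every batch of order $n$ samples, provided there are at least as many genes as samples. As $n$ grows, the reconstruction becomes exact if and only if both $M/n^2$ and $N/n^2$ diverge.

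We have not determined the constants in (7), or a limiting curve at fixed $m/n^2$. Our bounds also concern the Gaussian model itself. The sampler of [1] enforces positivity, and real expression profiles are skewed and may contain marker genes. Such features break the hidden rotations of Section III. It would be useful to know how strong they must be to bring the required number of samples below $n^2$.
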